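# Exact correction of model error by nudging and regression for smooth, randomly stirred periodic flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nudging with an incorrect model leaves an error whose known bounds vanish only as the observations become complete. We show that this error can be removed at a fixed finite resolution, even when whole functions in the model are unknown. The flow is incompressible and periodic, with an unknown monotone stress law and an unknown velocity-dependent force. Both laws are smooth, obey known bounds, and are linear outside a bounded set. The applied force is known. It includes random stirring of finitely many modes, with sufficiently large range and sufficiently short correlation time. We alternate nudging with a least squares fit of the nudging residual. For a sufficiently large but fixed nudging parameter and number of exactly observed Fourier modes, the velocity and both laws converge almost surely, faster than every power of time (Theorem 3.5). The result is stable under small errors in the data and their time derivative. It holds at every Reynolds number in 2d, and under a regularity assumption in 3d. Without stirring, exact recovery can fail for every method.

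## 1. Introduction

A data assimilation method faces two defects: the observations resolve only large scales, and the equations leave out part of the physics. When the equations are right, nudging [2, 3] overcomes the first defect completely. Çıbık, Fang, Layton and Siddiqua [1] asked how far it also overcomes the second. They bounded the effect of an omitted Lipschitz term by $O(\chi^{-1/2})$, where $\chi$ is the nudging parameter. Their analysis requires $\chi H^2\lesssim\nu$, where $H$ is the observation scale, so this bound tends to zero only if $H$ does.

This paper shows that the model error can be removed with $H$ and $\chi$ fixed. Let the true flow have mean zero on the torus $\mathbb T^d$, $d=2$ or $3$, and solve

$$u_t+u\cdot\nabla u-\nabla\cdot\Sigma^*(Du)+R^*(u)+\nabla p=f+\eta(t),\qquad\nabla\cdot u=0.\tag{1.1}$$

Here $Du$ is the symmetric gradient, and $\nabla p$ includes the uniform part that keeps the mean velocity zero. The force $f+\eta$ is known, and $\eta$ is random stirring at large scales. The functions $R^*$ and $\Sigma^*$ are unknown. The first may contain a Coriolis force and a nonlinear drag. The second contains the viscosity and may contain a smooth shear-dependent or eddy viscosity.

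Given a trial model $(R,\Sigma)$ and the Fourier modes $I_Hu$ with $|k|\le1/H$, nudging solves

$$v_t+v\cdot\nabla v-\nabla\cdot\Sigma(Dv)+R(v)+\nabla\lambda=f+\eta+\chi I_H(u-v),\qquad\nabla\cdot v=0.\tag{1.2}$$

The residual $r=-(\partial_t+\chi)I_H(u-v)$ can be computed from the data. At the end of each time window we fit $r$ by a change of $(R,\Sigma)$ and continue with the corrected model.

It is not evident that this converges. An oscillatory error in a law is almost invisible in the observed modes. It still disturbs the unobserved modes, and these pollute the residual. Our main estimate, Theorem 3.2, shows that the direct effect is bounded below, and the indirect effect above, by the *same* norm of the model error. That norm is $H^{-d/2}$ in the velocity and strain variables. Nudging makes the indirect effect small, and so each fit is a contraction up to a rapidly decaying remainder.

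Section 3 states the assumptions summarized in the abstract and deduces convergence from this estimate. Sections 4 and 5 prove the estimate. Section 6 verifies the regularity assumption in 2d and shows that stirring cannot be omitted.

### 1.1. Related Work

For a correct model, finite determination goes back to Foias and Prodi [4], and convergence of nudging with general interpolants to Azouani, Olson and Titi [3]. For incorrect models, [1, 5] prove accuracy up to a remainder. Li and Sanz-Alonso [6] do so for finite-dimensional surrogate models trained offline.

Recovery of the viscosity from finitely many modes is studied in [7, 8, 9], and recovery of finitely many coefficients in [10]. Martinez, Strikwerda and Wan [11] develop an excitation condition for the viscosity and leave the case of several parameters to future work. An unknown force can be recovered if it is band-limited [12], or if its small scales are a prescribed function of its large scales [13]. Here the unknowns are nonlinear functions, one of them in the highest order term. The excitation they require is derived from the law of the stirring.

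The alternation of assimilation and fitting is not new. Versions of it are analyzed in [12, 13]. Regression on nudging tendencies or analysis increments is used for weather models and turbulence closures [14, 15, 16]. Identification of diffusion and reaction functions from modes of a stochastic equation is considered in [17]. We know of no earlier proof that such an iteration synchronizes a flow exactly, at fixed resolution, when a constitutive function is unknown.

Section 4 adapts the principle that the normal operator of a generalized Radon transform is an elliptic pseudodifferential operator [18]. The symbol that arises is a density of the kind found in Rice formulas [19]. Section 6.1 follows the regularity arguments of [20, 21, 22].

## 2. Notation and Preliminaries

Integrals over $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ use normalized measure. We write $\|w\|_s^2=\sum_k\max(1,|k|)^{2s}|\hat w_k|^2$, with inner product $(\cdot,\cdot)_s$, and $\|w\|=\|w\|_0$. Let $V$ be the space of smooth, mean-zero, divergence-free fields, and $P$ the $L^2$ projection onto its closure. The operator $I_H$ is Fourier truncation to $|k|\le1/H$. With $\nu_0$ as below and $\mu=\min(\chi,\nu_0H^{-2})$,

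$$\nu_0\|z\|_{s+1}^2+\chi\|I_Hz\|_s^2\ge\mu\|z\|_s^2.\tag{2.1}$$

For a time interval $J$, put $[w]_{s,J}^2=|J|^{-1}\int_J\|w\|_s^2\,dt$.

Let $\mathbb S$ be the space of symmetric traceless $d\times d$ matrices, and fix any $\Lambda>0$. A *model* is a pair $m=(R,\Sigma)$ of the form

$$R(a)=La+R_1(a),\qquad\Sigma(Y)=2\nu Y+\Sigma_1(Y).$$

Here $L$ is a matrix and $\nu\in\mathbb R$. The maps $R_1:\mathbb R^d\to\mathbb R^d$ and $\Sigma_1:\mathbb S\to\mathbb S$ are smooth and vanish outside the ball of radius $\Lambda$. For $d=2$ we take $L$ symmetric, since a skew part changes only the pressure. Models form a linear space $X$, with norms

$$|m|_s^2=|L|^2+\nu^2+\|R_1\|_{H^s(\mathbb R^d)}^2+\|\Sigma_1\|_{H^s(\mathbb S)}^2,\qquad|m|_*=|m|_{-d/2}.$$

Define

$$N_m(w)=P\big(R(w)-\nabla\cdot\Sigma(Dw)\big),\qquad G_m(w)=P(w\cdot\nabla w)+N_m(w).$$

The expression $N_m(w)$ is linear in $m$.

Fix $\nu_0>0$ and positive numbers $q_0,q_1,\dots$. The class $\mathcal C$ consists of the models satisfying, for all $j$ and all arguments,

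$$|m|_j\le q_j,\qquad La\cdot a\ge0,\qquad\Sigma'(Y)Y':Y'\ge2\nu_0|Y'|^2.$$

It is convex, and compact in each norm. By interpolation, for every $j$ and $0<\vartheta<1$,

$$|\rho|_j\le C_{j,\vartheta}|\rho|_*^{\vartheta}\qquad(\rho\in\mathcal C-\mathcal C).\tag{2.2}$$

**Lemma 2.1** (Sobolev continuity and Gårding's inequality, [23, Ch. 7]). *Suppose $|\partial_a^\alpha\partial_\xi^\beta\Gamma(a,\xi)|\le C_{\alpha\beta}(1+|\xi|)^{-d-|\beta|}$ on $\mathbb R^N\times\mathbb R^N$ for all $\alpha,\beta$. Then $|(\mathrm{Op}(\Gamma)\varphi,\varphi)|\le C\|\varphi\|^2_{H^{-d/2}}$. If also $\operatorname{Re}\Gamma\ge c_0|\xi|^{-d}$ for $|\xi|\ge\xi_0$, where $c_0>0$, then*

$$\operatorname{Re}(\mathrm{Op}(\Gamma)\varphi,\varphi)\ge c\|\varphi\|^2_{H^{-d/2}}-C\|\varphi\|^2_{H^{-10}}.$$

*The constants depend only on the dimensions, $c_0$, $\xi_0$ and the $C_{\alpha\beta}$.*

For $m\in\mathcal C$ and $w,w'\in V$, we have $G_m(w)-G_m(w')=\mathcal A(w-w')$, where

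$$\mathcal Az=P\big(-\nabla\cdot(A\,Dz)+w'\cdot\nabla z+z\cdot\nabla w+Bz\big).$$

Here $A$ is the average of $\Sigma'$ on the segment from $Dw'$ to $Dw$, and $B$ is the average of $R'$ on the segment from $w'$ to $w$. For $w'=w$, the operator $\mathcal A$ is the linearization of $G_m$.

**Lemma 2.2.** *(i) If $s\in\mathbb Z$ and $\|w\|_{|s|+5},\|w'\|_{|s|+5}\le b$, then for $z\in V$,*

$$(\mathcal Az,z)_s\ge\tfrac{\nu_0}2\|z\|_{s+1}^2-C(s,b)\|z\|_s^2,\qquad\|\mathcal Az\|_{s-2}\le C(s,b)\|z\|_s.$$

*(ii) If $n\ge4$ is an integer and $\|w\|_4\le b$, then*

$$(G_m(w),w-w')_n\ge\tfrac{\nu_0}2\|w-w'\|_{n+1}^2-C(n,b)\big(1+\|w\|_n^2+\|w'\|_{n+1}^2\big).$$

*Proof.* (i) Put $\langle k\rangle=\max(1,|k|)$. Each coefficient $g$ of $\mathcal A$ is bounded in $H^{|s|+4}$, so $\sum\langle k\rangle^{|s|+2}|\hat g_k|\le C$. Hence multiplication by $g$ is bounded on $H^{s-1}$, which gives the second inequality. Since

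$$|\langle k\rangle^s-\langle l\rangle^s|\le C\langle k-l\rangle^{|s|+2}\langle l\rangle^{s-1},$$

the commutator of $A$ with the multiplier $\langle k\rangle^s$ maps $H^{s-1}$ to $L^2$. Coercivity of $A$ and $2\|Dz\|^2=\|\nabla z\|^2$ give $(\mathcal Az,z)_s\ge\nu_0\|z\|_{s+1}^2-C\|z\|_s\|z\|_{s+1}$. Apply Young's inequality.

(ii) Use $H^4\subset C^2$ and the Moser estimates [23, Ch. 13]. For $|\alpha|=n$,

$$\|\partial^\alpha\Sigma(Dw)-\Sigma'(Dw)D\partial^\alpha w\|+\|w\cdot\nabla w+R(w)\|_{n-1}\le C(n,b)(1+\|w\|_n).$$

Integrate by parts, write $w=(w-w')+w'$ in the leading term, and apply coercivity and Young's inequality. ∎

By Galerkin's method, these estimates give unique local smooth solutions of (1.1) and (1.2). The solutions continue as long as the $H^4$ norm stays bounded.

We next choose the stirred modes. Let $(\mathcal D,\mathcal Z)$ denote either $(\mathrm{Id},\mathbb R^d)$ or $(D,\mathbb S)$. Let $\mathcal J$ be the space of divergence-free polynomial fields of degree at most 3. For $x\in\mathbb T^d$, $0\ne h\in[-\pi,\pi]^d$ and unit $\omega\in\mathcal Z$, consider the linear maps $\ell$ sending $\zeta\in V$ to

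- (a) $\big(\mathcal D\zeta(x),\ |h|^{-1}(\mathcal D\zeta(x+h)-\mathcal D\zeta(x))\big)\in\mathcal Z\times\mathcal Z$;
- (b) $\big(\mathcal D\zeta(x),\ \nabla(\omega\cdot\mathcal D\zeta)(x)\big)\in\mathcal Z\times\mathbb R^d$;
- (c) $\big(\zeta(x),\ D\zeta(x+h)\big)\in\mathbb R^d\times\mathbb S$;
- (d) the cubic Taylor polynomial $\mathcal T_x\zeta\in\mathcal J$.

These maps are uniformly bounded on $C^3$.

**Lemma 2.3.** *There is $k_0$, depending only on $d$, such that all these maps are onto when restricted to $V_0=\{\zeta\in V:\hat\zeta_k=0\text{ for }|k|>k_0\}$. Their least singular values on $V_0$ are bounded below uniformly.*

*Proof.* Add the limits as $h\to0$. These are $(\zeta(x),D\zeta(x))$ and $(\mathcal D\zeta(x),\partial_e\mathcal D\zeta(x))$ with $|e|=1$. The enlarged family is compact in the operator norm on $C^4$.

Every divergence-free polynomial is the curl of a polynomial potential. Cutting off potentials, we can prescribe Taylor polynomials of $\zeta\in V$ independently at two distinct points. So (a), (c), (d) and the first limit are onto on $V$.

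Integrating a potential in the direction $e$ shows that $\partial_e$ maps homogeneous divergence-free polynomials of degree $j+1$ onto those of degree $j$. So the second limit is onto. Then (b) is onto too, since otherwise $\omega\cdot\partial_e\mathcal D\zeta(x)$ would vanish for some unit $e$ and all $\zeta$.

By density, each member of the family is onto on some finite set of modes. Surjectivity is an open condition, so compactness finishes the proof. ∎

We write $|\cdot|$ for the $L^2$ norm on $V_0$.

## 3. Correction of model error

We allow an error $\gamma(t)\in I_HV$ in the data, Lipschitz in time, with

$$\chi\|\gamma\|_6+\|\gamma_t\|_{-4}\le\delta\le1.\tag{3.1}$$

Exact data correspond to $\delta=0$. For $f,u(0),v(0)\in V$, the equations and the residual are

$$u_t+G_{m^*}(u)=f+\eta,\qquad v_t+G_m(v)=f+\eta+\chi(I_Hu+\gamma-I_Hv),\tag{3.2}$$

$$r=-(\partial_t+\chi)(I_Hu+\gamma-I_Hv).$$

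We make four assumptions.

**A1 The models.** The true model $m^*$ and all trial models lie in the known class $\mathcal C$.

**A2 The true flow is regular.** There are $\sigma\ge1$, $b_0\ge2$, $T_0>0$ and $M_j\geq 1$ with the following property. For every piecewise constant $\eta(t)\in V_0$ with $|\eta|\le\sigma$, the solution is global and $\|u(t)\|_j\le M_j$ for all $j,t$. If moreover $t\geq T_0$ and $|\eta|\le1$ on $[t-T_0,t]$, then $\|u(t)\|_{10}\le b_0$.

**A3 The stirring.** We have $\eta(t)=\eta_n$ on $[n\tau,(n+1)\tau)$. The $\eta_n\in V_0$ are independent with a common density. It lies between two positive constants on the ball $|\eta|\le\sigma$ and vanishes outside it. Moreover $\sigma\ge\sigma_0$ and $\tau\le\tau_0$.

**A4 $H$ small and $\chi$ large.** $\mu=\min(\chi,\nu_0H^{-2})\ge\mu_0$.

The thresholds are chosen in the proofs, in this order. The number $\sigma_0$ depends on $\mathcal C$, $f$ and $b_0$. The number $\tau_0$ depends also on $\sigma$ and $M_{10}$. The number $\mu_0\ge1$ and the constants $c,C,C_n$ depend on $\mathcal C$, $f$ and the parameters in A2 and A3. They do not otherwise depend on $m^*$ or $u(0)$, and they are independent of $H$ and $\chi$.

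**Remark 3.1.** In 2d, Theorem 6.1 proves A2 for every $\sigma$, with $b_0$ independent of $\sigma$. So A2 to A4 can be met for every $\mathcal C$ and $f$. In 3d, A2 is a hypothesis.

The range of the stirring must be large, so that the flow occasionally visits all the velocities and strains at which the laws may be nonlinear. Its variance may be arbitrarily small. The threshold $\mu_0$ depends on how rare these visits are, and we do not claim that its size is practical.

The following estimate is proved in Sections 4 and 5.

**Theorem 3.2** (Excitation). *Assume A1 to A3. There is a random variable $Z\ge1$ with $\mathbb EZ^2\le C$ such that the following holds almost surely. Let $J=[T',T]\subset[0,\infty)$ with $T\ge1$, and set $\varepsilon_J=ZT^{2/3}/|J|$. For all such $J$, all $\rho\in\mathcal C-\mathcal C$ and all $n\geq1$,*

$$c|\rho|_*-C_n\varepsilon_J^n\le[N_\rho(u)]_{-4,J}\le[N_\rho(u)]_{-3,J}\le C|\rho|_*+C_n\varepsilon_J^n.\tag{3.3}$$

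Set $e=u-v$ and $\rho=m^*-m$. Subtracting the equations in (3.2) gives

$$e_t+G_m(u)-G_m(v)+\chi I_He=-N_\rho(u)-\chi\gamma.\tag{3.4}$$

**Lemma 3.3** (Stability). *Assume A1 to A4, and let $m$ be piecewise constant in time. Suppose (3.1) holds on an interval and $\|e\|_7\le2M_7$ at its left end. Then $v$ exists on the whole interval, $\|e\|_7\le2M_7$ there, and*

$$\frac d{dt}\|e\|_{-2}^2+\frac\mu4\|e\|_{-2}^2\le C\|N_\rho(u)\|_{-3}^2+C\delta^2.\tag{3.5}$$

*Every $\|e\|_j$ is bounded uniformly in time, with a bound that may depend on $H$ and the initial value.*

*Proof.* Take the $H^7$ inner product of (3.4) with $e$. Apply Lemma 2.2(ii) with $w=v$ and $w'=u$, and use $\|G_{m^*}(u)+\chi\gamma\|_6\le C$. As long as $\|e\|_7\le3M_7$, inequality (2.1) gives

$$\frac d{dt}\|e\|_7^2+\frac\mu2\|e\|_7^2\le C.$$

For large $\mu_0$, the ball $\|e\|_7\le2M_7$ is therefore invariant.

For $j>7$ the same calculation gives $\frac d{dt}\|e\|_j^2+\frac{\nu_0}2\|e\|_{j+1}^2\le C_{j,H}(1+\|e\|_j^2)$. Interpolating between $H^7$ and $H^{j+1}$ yields a uniform bound.

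Finally, take the $H^{-2}$ inner product of (3.4) with $e$. By Lemma 2.2(i),

$$\frac12\frac d{dt}\|e\|_{-2}^2+\frac{\nu_0}2\|e\|_{-1}^2+\chi\|I_He\|_{-2}^2\le C\|e\|_{-2}^2+\big(\|N_\rho(u)\|_{-3}+\delta\big)\|e\|_{-1}.$$

Young's inequality and (2.1) give (3.5) for large $\mu_0$. ∎

Suppose one model $m$ is used throughout a window $J$, and let $J'$ be the second half of $J$. The *corrected model* $m^+$ is any minimizer over $m'\in\mathcal C$ of

$$\Phi(m')=[\,r-I_HN_{m'-m}(v)\,]_{-4,J'}.\tag{3.6}$$

This is a linear least squares problem on a compact convex set. It uses only the data and the computed $v$.

**Theorem 3.4** (One correction). *Assume A1 to A4. Almost surely, the following holds for every $m\in\mathcal C$ and every window $J=[T',T]$, $T\ge1$, on which the hypotheses of Lemma 3.3 hold. For each $n\geq1$, with $\mathcal E=C_n\varepsilon_J^n+C\delta$,*

$$[e]_{-2,J'}\le C\mu^{-1/2}|m^*-m|_*+\mathcal E,\tag{3.7}$$

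$$c|m^*-m|_*-\mathcal E\le[r]_{-4,J'}\le C|m^*-m|_*+\mathcal E,\tag{3.8}$$

$$|m^*-m^+|_*\le C\mu^{-1/2}|m^*-m|_*+\mathcal E.\tag{3.9}$$

*Proof.* Use an integrating factor in (3.5) and average over $J'$:

$$[e]_{-2,J'}^2\le C\exp(-\mu|J|/8)+C\mu^{-1}[N_\rho(u)]_{-3,J}^2+C\delta^2.$$

The first term is at most $C_n|J|^{-2n}\le C_n\varepsilon_J^{2n}$. So (3.7) follows from (3.3).

Next, $\|(I-I_H)w\|_{-4}\le H\|w\|_{-3}$, $H^2\le\nu_0/\mu_0$ and $\varepsilon_{J'}=2\varepsilon_J$. For large $\mu_0$, (3.3) therefore gives

$$\tfrac c2|\rho'|_*-C_n\varepsilon_J^n\le[I_HN_{\rho'}(u)]_{-4,J'}\le C|\rho'|_*+C_n\varepsilon_J^n\qquad(\rho'\in\mathcal C-\mathcal C).\tag{3.10}$$

Applying $I_H$ to (3.4) shows that $r=I_H(G_{m^*}(u)-G_m(v))-\gamma_t$. Hence, for every $m'\in\mathcal C$,

$$r-I_HN_{m'-m}(v)=I_HN_{m^*-m'}(u)+I_H\big(G_{m'}(u)-G_{m'}(v)\big)-\gamma_t.$$

By Lemma 2.2(i) with $s=-2$,

$$\big|\Phi(m')-[I_HN_{m^*-m'}(u)]_{-4,J'}\big|\le C[e]_{-2,J'}+\delta.\tag{3.11}$$

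Take $m'=m$ and use (3.7) and (3.10). For large $\mu_0$ this gives (3.8).

Since $\Phi(m^+)\le\Phi(m^*)$, two applications of (3.11) give

$$[I_HN_{m^*-m^+}(u)]_{-4,J'}\le2C[e]_{-2,J'}+2\delta.$$

Together with (3.7) and (3.10), this proves (3.9). ∎

We now iterate. Start from any $m_0\in\mathcal C$ and from $v(0)=0$. On $J_j=[j^4,(j+1)^4]$, $j\ge0$, nudge with the model $m_j$. At the end of the window set $m_{j+1}=m_j^+$ and continue from the current $v$. Let $m(t)$ be the model in use at time $t$. The method uses only past data, and $H$ and $\chi$ never change.

**Theorem 3.5** (Exact correction). *Assume A1 to A4 and (3.1). Then $v$ exists for all time. For all $n,s\ge0$ and $0<\vartheta<1$, there is an almost surely finite $K$ such that, for $t\ge1$,*

$$|m^*-m(t)|_*\le Kt^{-n}+C\delta,$$

$$\|u(t)-v(t)\|_s+|m^*-m(t)|_s\le Kt^{-n}+C_{s,\vartheta,H}\,\delta^\vartheta.$$

*In particular, for exact data the velocity, the force law and the stress law converge in every Sobolev norm, faster than every power of $t$.*

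*Proof.* Lemma 3.3 applies on $[0,\infty)$. Increase $\mu_0$ so that $C\mu^{-1/2}\le\frac12$ in (3.9). Since $|J_j|\ge(j+1)^3$, we have $\varepsilon_{J_j}\le Z(j+1)^{-1/3}$. Thus $a_j=|m^*-m_j|_*$ satisfies

$$a_{j+1}\le\tfrac12a_j+C_nZ^n(j+1)^{-n/3}+C\delta.$$

It follows that $a_j\le C_nZ^n(j+1)^{-n/3}+C\delta$, with new constants. On $J_j$ we have $t\le(j+1)^4$, and $n$ is arbitrary. This proves the first estimate, and (2.2) gives the bound for $|m^*-m(t)|_s$.

Both $\mathbb R^d$ and $\mathbb S$ have dimension at most 5, so $H^3\subset L^\infty$ on them and $\|N_\rho(u)\|_{-3}\le C|\rho|_3$. Then (3.5) gives the asserted bound for $\|e(t)\|_{-2}$. Interpolation with the higher norms in Lemma 3.3 gives it for $\|e(t)\|_s$. ∎

The same modes are determining, in the sense of Foias and Prodi, for the model and the flow together.

**Corollary 3.6.** *Assume A1 to A4. Almost surely the following holds. Let $u'$ solve $u'_t+G_m(u')=f+\eta$ for some $m\in\mathcal C$, with $\|u'(t)\|_j\le M_j$ for all $j,t$. If $\|I_H(u-u')(t)\|\to0$, then $m=m^*$ and $\|u(t)-u'(t)\|_s\to0$ for every $s$.*

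*Proof.* The field $v=u'$ solves (3.2) with $\gamma=I_H(u'-u)$, and its residual is zero. The derivative $\gamma_t=I_H(G_{m^*}(u)-G_m(u'))$ is Lipschitz in time, so $\gamma\to0$ implies $\gamma_t\to0$. Apply (3.8) on $[T,2T]$ and let $T\to\infty$ to get $m=m^*$. Then use (3.5) and interpolation. ∎

## 4. The model error over a family of flows

Let $F(\theta)\in V$ be defined for $\theta\in V_0$, $|\theta|\le2\varrho$, and be smooth in $(\theta,x)$. Call $F$ a *regular family* if

$$\|\partial_\theta F[\zeta]-\zeta\|_{C^3}\le\epsilon_0|\zeta|\qquad(\zeta\in V_0).$$

Call it *wide* if also $\varrho\ge C_0(\Lambda+4+\|F(0)\|_{C^3})$. The numbers $\epsilon_0$ and $C_0$ depend only on $d$ and are chosen in the next proof.

Fix a smooth cutoff $0\le\kappa\le1$, supported in $|\theta|<2\varrho$ and equal to 1 for $|\theta|\le\varrho$. In this section, constants depend only on $d$, $\Lambda$, $\varrho$ and bounds for $F$ and its derivatives.

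**Lemma 4.1.** *Let $F$ be regular, and let $\ell$ be one of the maps (a) to (d). The image of $\kappa\,d\theta$ under $\theta\mapsto\ell F(\theta)$ has a density. These densities have uniformly bounded supports and derivatives, including derivatives in $x$ in case (d). If $F$ is wide, they are at least $c>0$ on the ball of radius $\Lambda+3$.*

*Proof.* Let $\Pi$ be the orthogonal projection of $V_0$ onto $\ker\ell|_{V_0}$. By Lemma 2.3, $\mathcal L=(\ell|_{V_0},\Pi)$ has a uniformly bounded inverse. Put $\Psi(\theta)=(\ell F(\theta),\Pi\theta)$.

For small $\epsilon_0$, the derivative of $\mathcal L^{-1}\Psi$ is within $1/2$ of the identity. The domain is convex, so $\Psi$ is a diffeomorphism onto its image, and all derivatives of its inverse are bounded. The density at $y$ is

$$\int\Big(\frac{\kappa}{|\det\Psi'|}\Big)\big(\Psi^{-1}(y,\theta')\big)\,d\theta',$$

with the integrand extended by zero. This gives the upper bounds.

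By the contraction principle, $\mathcal L^{-1}\Psi(\{|\theta|\le\varrho\})$ contains the ball of radius $\varrho/2$ about $\mathcal L^{-1}\Psi(0)$. If $F$ is wide and $C_0$ is large, then $\Psi(\{|\theta|\le\varrho\})$ contains all $(y,\theta')$ with $|y|\le\Lambda+3$ and $|\theta'|\le1$. This gives the lower bound. ∎

For scalar $\varphi\in C_c^\infty(\mathcal Z)$ and $k\in\mathbb Z^d$, define

$$Q_k(\varphi)=\int\kappa(\theta)\Big|\int_{\mathbb T^d}e^{-ik\cdot x}\varphi(\mathcal DF(\theta,x))\,dx\Big|^2d\theta.$$

**Lemma 4.2.** *If $F$ is regular, then $Q_k(\varphi)\le C\|\varphi\|^2_{H^{-d/2}}$, uniformly in $k$. If $F$ is wide, $|k|\le2$, and $\varphi$ is supported in $|a|\le\Lambda$, then*

$$Q_k(\varphi)\ge c\|\varphi\|^2_{H^{-d/2}}-C\|\varphi\|^2_{H^{-10}}.$$

*Proof.* Let $p_{x,h}(a,b)$ be the density in case (a). Expanding the square gives

$$Q_k(\varphi)=\int_{\mathbb T^d}\int_{\mathbb T^d}e^{-ik\cdot h}\iint\varphi(a+|h|b)\,\overline{\varphi(a)}\,p_{x,h}(a,b)\,da\,db\,dh\,dx.$$

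Apply Fourier inversion to the first factor $\varphi$. Then $Q_k(\varphi)=(\mathrm{Op}(\Gamma_k)\varphi,\varphi)$, where

$$\Gamma_k(a,\xi)=\int_{\mathbb T^d}\int_{\mathbb T^d}e^{-ik\cdot h}\,\check p_{x,h}(a,|h|\xi)\,dh\,dx,\qquad\check p(a,y)=\int e^{ib\cdot y}p(a,b)\,db.$$

By Lemma 4.1,

$$|\partial_a^\alpha\partial_\xi^\beta\Gamma_k|\le C\int_{[-\pi,\pi]^d}\frac{|h|^{|\beta|}\,dh}{(1+|h||\xi|)^{|\beta|+d+1}}\le C(1+|\xi|)^{-d-|\beta|},$$

uniformly in $k$. Lemma 2.1 gives the upper bound.

For the lower bound, let $|\xi|\ge1$ and $\omega=\xi/|\xi|$, and let $g_{x,\omega}$ be the density in case (b). The Fourier transforms in $a$ of $\check p_{x,h}(a,|h|\xi)$ and $\check g_{x,\omega}(a,|\xi|h)$, at frequency $\alpha$, are

$$\int\kappa\,e^{i\alpha\cdot\mathcal DF(x)}e^{i\xi\cdot(\mathcal DF(x+h)-\mathcal DF(x))}d\theta\quad\text{and}\quad\int\kappa\,e^{i\alpha\cdot\mathcal DF(x)}e^{i\xi\cdot(h\cdot\nabla)\mathcal DF(x)}d\theta.$$

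They differ by at most $C|\xi||h|^2$. By Lemma 4.1, each decays faster than every power of $1+|\alpha|+|h||\xi|$. Taking the geometric mean of these two bounds, their difference is at most

$$C_n|\xi|^{-1/2}(1+|\alpha|+|h||\xi|)^{-n}$$

for every $n$. Integrating in $\alpha$ and $h$, we see that replacing $\check p$ by $\check g$ in $\Gamma_k$ costs $O(|\xi|^{-d-1/2})$.

For $|k|\le2$, replacing $e^{-ik\cdot h}$ by 1 and extending the $h$ integral to $\mathbb R^d$ costs $O(|\xi|^{-d-1})$. Fourier inversion in $h$ now gives

$$\Gamma_k(a,\xi)=|\xi|^{-d}\int_{\mathbb T^d}g_{x,\omega}(a,0)\,dx+O(|\xi|^{-d-1/2}).$$

Since $F$ is wide, the integral is at least $c$ for $|a|\le\Lambda+3$.

Take a cutoff $0\le\psi\le1$, equal to 1 for $|a|\le\Lambda$ and supported in $|a|\le\Lambda+1$. The symbol $\psi\Gamma_k+(1-\psi)(1+|\xi|^2)^{-d/2}$ gives the same quadratic form on the stated $\varphi$. It satisfies both hypotheses of Lemma 2.1. ∎

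**Theorem 4.3.** *For every $\rho\in X$,*

$$\int\kappa\,\|N_\rho(F)\|_{-3}^2\,d\theta\le C|\rho|_*^2\quad\text{if $F$ is regular},\tag{4.1}$$

$$\int\kappa\,\|N_\rho(F)\|_{-4}^2\,d\theta\ge c|\rho|_*^2\quad\text{if $F$ is wide}.\tag{4.2}$$

*Proof.* Write $\rho=(R,\Sigma)$, with parts $L,\nu,R_1,\Sigma_1$. For $k\neq0$ and a real vector $b\perp k$ with $|b|\le2$,

$$b\cdot\widehat{N_\rho(F)}_k=\big(b\cdot R_1(F)\big)^\wedge_k-i\big(b\cdot\Sigma_1(DF)k\big)^\wedge_k+O(|L|+|\nu|).\tag{4.3}$$

By Lemma 4.2, the left side of (4.1) is at most $C|\rho|_*^2\sum_{k\ne0}|k|^{-4}$. The sum is finite because $d\le3$.

Let $\mathcal N^2$ be the left side of (4.2). We prove $|\rho|_*\le C\mathcal N$ in three steps.

*Step 1. High frequencies of the laws.* Use (4.3) with $(b,k)=(e_j,e_l)$ and $(e_j-e_l,e_j+e_l)$ for $j\ne l$. The corresponding functions $b\cdot R_1$ and $b\cdot\Sigma_1k$ determine $R_1$ and the traceless matrix $\Sigma_1$.

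Take the squared modulus of (4.3) and integrate against $\kappa$. The cross term between the first two summands pairs $R_1$ and $\Sigma_1$ with the smooth densities of case (c). It is therefore at most $C|\rho|_{-10}^2$. Lemma 4.2 bounds the two squares from below. Hence

$$|\rho|_*\le C\mathcal N+C|\rho|_{-10}.\tag{4.4}$$

It remains to show $|\rho|_{-10}\le C\mathcal N$.

*Step 2. Low frequencies of the stress law.* The curl removes the projection $P$. Thus $\operatorname{curl}N_\rho(w)(x)=\mathcal W(\mathcal T_xw)$ for a smooth function $\mathcal W$ on $\mathcal J$. Let $p_x$ be the density in case (d). For smooth $\varphi$ supported in the ball of radius $\Lambda+3$ in $\mathcal J$,

$$\Big|\int_{\mathcal J}\mathcal W\varphi\Big|=\Big|\int\kappa\int_{\mathbb T^d}\operatorname{curl}N_\rho(F)\,\frac{\varphi}{p_x}(\mathcal T_xF)\,dx\,d\theta\Big|\le C\mathcal N\|\varphi\|_{C^5}.\tag{4.5}$$

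The inequality uses $H^{-5}$, $H^5$ duality in $x$ and Lemma 4.1.

Write elements of $\mathcal J$ as $a+(Y+W)x+P_2+P_3$. Here $Y\in\mathbb S$, $W$ is skew, and $P_j$ is homogeneous of degree $j$. The only term of $\mathcal W$ that involves $P_3$ is $-\operatorname{curl}\nabla\cdot(\Sigma'(Y)DP_3)$, which is linear in $P_3$.

Let $b,n$ be orthonormal. Take $\varphi=\psi(Y)\varphi_1(P_3)\varphi_2(a,W,P_2)$, with $\psi$ supported in $|Y|\le\Lambda+1$. Choose $\varphi_1,\varphi_2$ supported in unit balls, with

$$\int\varphi_1=0,\qquad\int\varphi_1P_3\,dP_3=\tfrac16\,b\,(n\cdot x)^3,\qquad\int\varphi_2=1.$$

Put $M=\int\psi\,\Sigma'\,dY$, a linear map on $\mathbb S$, and $Y_0=\frac12(b\otimes n+n\otimes b)$. Then $\int\mathcal W\varphi$ is minus the curl of the field $(n\cdot x)(MY_0)n$. Taking its component in the plane of $b$ and $n$, (4.5) gives

$$|MY_0:Y_0|\le C\mathcal N\|\psi\|_{C^5}.$$

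A quadratic form on $\mathbb S$ that vanishes on all such $Y_0$ is zero. For $d=2$, every element of $\mathbb S$ is a multiple of some $Y_0$. For $d=3$, consider the plane of traceless matrices that are diagonal in a given orthonormal basis. The multiples of the $Y_0$ include three distinct lines in this plane, so the form vanishes on it. These planes cover $\mathbb S$.

By equivalence of norms in finite dimensions,

$$\Big|\int\psi\,\operatorname{sym}\Sigma'\,dY\Big|\le C\mathcal N\|\psi\|_{C^5}.$$

Taking $\psi$ with integral 1 and support in $|Y|>\Lambda$ gives $|\nu|\le C\mathcal N$. Since $H^8(\mathbb S)\subset C^5$, we then get $\|\operatorname{sym}\Sigma_1'\|_{H^{-8}}\le C\mathcal N$.

For a vector field $\phi$ supported in a fixed ball of a Euclidean space,

$$\|\phi\|_{H^{1-j}}\le C\|\nabla\phi\|_{H^{-j}}\le C\|\operatorname{sym}\nabla\phi\|_{H^{-j}}.\tag{4.6}$$

For the first inequality, write a test function on the ball as a derivative. This bounds $\|\phi\|_{H^{-j}}$ by $C\|\nabla\phi\|_{H^{-j}}$, which suffices. The second inequality follows from $|\operatorname{sym}(\hat\phi\otimes\xi)|^2\ge\frac12|\xi|^2|\hat\phi|^2$. Therefore

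$$|\nu|+\|\Sigma_1\|_{H^{-7}}\le C\mathcal N.\tag{4.7}$$

*Step 3. Low frequencies of the force law.* The stress terms of $\mathcal W$ contain at most two derivatives of $\Sigma$. By (4.7), they contribute at most $C\mathcal N\|\varphi\|_{C^9}$ to $\int\mathcal W\varphi$. The remaining term of $\mathcal W$ is the curl of $R'(a)(Y+W)x$.

Take $\varphi=\psi(a)\varphi_1(Y+W)\varphi_2(P_2,P_3)$, with supports as before. Let $\varphi_1$ have first moment $b\otimes n$, and let $\int\varphi_2=1$. With $M=\int\psi R'\,da$, (4.5) gives

$$|b'\cdot Mb|\le C\mathcal N\|\psi\|_{C^9}\qquad\text{for all unit }b,b'\perp n.$$

As $n$ varies, this bounds $M$ if $d=3$, and $\operatorname{sym}M$ if $d=2$. Recall that $L$ is symmetric when $d=2$. As in Step 2, we obtain first $|L|\le C\mathcal N$ and then $\|\operatorname{sym}R_1'\|_{H^{-11}}\le C\mathcal N$. By (4.6) and (4.7), $|\rho|_{-10}\le C\mathcal N$. Inserting this in (4.4) proves (4.2). ∎

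## 5. Excitation estimates for the stirred flow

We first show that a short period of stirring produces a regular family.

**Lemma 5.1.** *For $b\ge2$ there is $s_0(b)\in(0,\frac12]$, depending also on $\mathcal C$ and $f$, with the following property. Let $0<s\le s_0(b)$ and $U\in V$ with $\|U\|_{10}\le b$. Let $g(t)\in V_0$ be piecewise constant with $\int_0^{2s}|g|\,dt\le1$. For $|\theta|\le b$, solve*

$$w_t+G_{m^*}(w)=f+g+s^{-1}\theta\,\mathbf 1_{[0,s]},\qquad w(0)=U.$$

*For each $t\in[s,2s]$, the map $F(\theta)=w(t)$ is a regular family, and $\|F\|_{C^3(\mathbb T^d)}\le C_1b$ with $C_1$ depending only on $d$. Its derivatives in $(\theta,x)$ are bounded in terms of $b$, $\mathcal C$, $f$ and the Sobolev norms of $U$.*

*Proof.* Apply Lemma 2.2(ii) with $w'=0$. The quantity $y=(1+\|w\|_{10}^2)^{1/2}$ satisfies

$$y'\le C(y)+k_0^{10}\big(|g|+s^{-1}|\theta|\mathbf 1_{[0,s]}\big),$$

where $C(y)$ is increasing. The last term has integral at most $2k_0^{10}b$. So $y\le(3+2k_0^{10})b$ on $[0,2s]$ if $s$ is small. The same lemma and Gronwall's inequality bound all higher norms.

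The derivatives of $w$ in $\theta$ solve linear equations with operator $\partial_t+\mathcal A$. Beyond first order, their sources are formed from derivatives of lower order. Lemma 2.2(i), applied first to difference quotients, gives their existence and bounds by induction.

Put $\beta(t)=\min(t/s,1)$ and $z=\partial_\theta w[\zeta]-\beta\zeta$. Then $z(0)=0$ and $z_t+\mathcal Az=-\beta\mathcal A\zeta$, with $\|\mathcal A\zeta\|_5\le C(b)|\zeta|$. Lemma 2.2(i) in $H^5$ gives $\|z\|_5\le C(b)s|\zeta|$. Since $H^5\subset C^3$, the family is regular for small $s$. ∎

*Proof of Theorem 3.2.* Set

$$\varrho=C_0(\Lambda+4+C_1b_0),\qquad s_1=\min\{s_0(b_0),\,s_0(b_0+2\varrho)\},$$

$$\sigma_0=1+4\varrho/s_1,\qquad\tau_0=\min\{s_1/2,\ 1/\sigma,\ s_0(M_{10}+2)\}.$$

Choose an integer $l$ with $s=l\tau\in[s_1/2,s_1]$, and let $l_0=\lceil T_0/\tau\rceil$. Divide time into blocks $B_n=[n\mathsf T,(n+1)\mathsf T]$, where $\mathsf T=(l_0+l+1)\tau$. Let $\mathcal F_n$ be generated by the stirring before time $n\mathsf T$.

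*Step 1. Upper bound on a block.* Let $t\in[(j+1)\tau,(j+2)\tau]$. Condition on all values of the stirring except $\eta_j$. Apply Lemma 5.1 with time $\tau$ in place of $s$, with $U=u(j\tau)$, $\theta=\tau\eta_j$ and $g=\eta_{j+1}\mathbf 1_{[\tau,2\tau]}$.

Then $u(t)=F(\theta)$ for a regular family on $|\theta|\le2$, with bounds that are uniform by A2. The density of $\theta$ is bounded and supported in the unit ball, where the cutoff equals 1. So (4.1) gives, for $n\ge1$,

$$\mathbb E\Big[\int_{B_n}\|N_\rho(u)\|_{-3}^2\,dt\ \Big|\ \mathcal F_{n-1}\Big]\le C|\rho|_*^2.\tag{5.1}$$

*Step 2. Lower bound on a block.* With a fixed positive probability, $|\eta|\le1$ during the first $l_0$ steps of $B_n$. By A2, the state $U$ then reached has $\|U\|_{10}\le b_0$.

Write the next $l$ values of the stirring as $\theta/s+g_1,\dots,\theta/s+g_l$, with $\sum_{j\le l}g_j=0$. Call the last value in the block $g_{l+1}$. This is a linear change of variables. Because $\sigma\ge\sigma_0$, the joint density of the new variables is bounded below on the set where $|\theta|\le2\varrho$ and all $|g_j|\le1$.

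Fix such $g_j$ and a time $t$ in the last step of the block. Lemma 5.1 with $b=b_0+2\varrho$ shows that $u(t)=F(\theta)$ for a regular family. The same lemma with $b=b_0$ gives $\|F(0)\|_{C^3}\le C_1b_0$, so $F$ is wide. Integrating (4.2) over $g$ and $t$ gives

$$\mathbb E\Big[\int_{B_n}\|N_\rho(u)\|_{-4}^2\,dt\ \Big|\ \mathcal F_n\Big]\ge c|\rho|_*^2.\tag{5.2}$$

*Step 3. One trajectory and all model errors.* Let $X_3$ be the Hilbert completion of $X$ in $|\cdot|_3$. Point evaluations of $R$ and $\Sigma$ are bounded on $X_3$, uniformly on bounded sets of arguments. Hence $\sum_j\|N_{\rho_j}(u(t))\|_{-1}^2\le C$ for an orthonormal basis $(\rho_j)$ of $X_3$.

It follows that, for $i=3,4$, the nonnegative quadratic forms

$$\mathcal Q_n(\rho)=\int_{B_n}\|N_\rho(u)\|_{-i}^2\,dt$$

have uniformly bounded trace. They therefore have uniformly bounded Hilbert–Schmidt norm.

The form $\mathcal Q_n$ is $\mathcal F_{n+1}$-measurable. Along even $n$, and along odd $n$, the forms $\Delta_n=\mathcal Q_n-\mathbb E[\mathcal Q_n|\mathcal F_{n-1}]$ are bounded martingale differences in the Hilbert–Schmidt space. By Doob's inequality,

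$$\mathbb E\max_{N\le2^j}\Big\|\sum_{n=1}^N\Delta_n\Big\|_{HS}^2\le C2^j.$$

Summing over dyadic ranges shows that $\sup_NN^{-2/3}\|\sum_{n=1}^N\Delta_n\|_{HS}$ has bounded second moment.

By separability, (5.1) and (5.2) hold almost surely for all $\rho$ at once. The first block and the incomplete blocks at the ends of $J$ contribute $O(|\rho|_3^2)$. So there is $Z\ge1$ with $\mathbb EZ^2\le C$ such that, for all $J$ and $\rho$,

$$c|\rho|_*^2-\varepsilon_J|\rho|_3^2\le[N_\rho(u)]_{-4,J}^2\le[N_\rho(u)]_{-3,J}^2\le C|\rho|_*^2+\varepsilon_J|\rho|_3^2.$$

For $\rho\in\mathcal C-\mathcal C$, (2.2) and Young's inequality give

$$\varepsilon_J|\rho|_3^2\le C_n\varepsilon_J|\rho|_*^{2-1/n}\le\tfrac c2|\rho|_*^2+C_n'\varepsilon_J^{2n}.$$

Taking square roots proves (3.3). ∎

## 6. The regularity and stirring assumptions

### 6.1. Regularity in 2d

**Theorem 6.1.** *Let $d=2$ and $f,u(0)\in V$. Then A2 holds for every $\sigma\ge1$, uniformly over $m^*\in\mathcal C$ and over initial data with given Sobolev bounds. The number $b_0$ depends only on $\mathcal C$ and $f$.*

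*Proof.* Write $m^*=(R,\Sigma)$. The energy inequality is

$$\frac d{dt}\|u\|^2+\nu_0\|u\|_1^2\le C(1+|\eta|^2).$$

It bounds $\|u\|$ for all time. After a long enough period with $|\eta|\le1$, it gives a bound independent of $\sigma$.

Local existence covers a short initial interval. It therefore suffices to bound every $\|u\|_n$ after a positive delay, in terms of the delay and of bounds for $\|u\|$ and $|\eta|$ during it. Each estimate below is understood in this sense.

*The $H^2$ bound.* Put $z=G_{m^*}(u)$. On $\mathbb T^2$ we have $(u\cdot\nabla u,\Delta u)=0$, so

$$(z,-\Delta u)\ge\nu_0\|u\|_2^2-C(1+\|u\|)\|u\|_2.\tag{6.1}$$

This bounds $u$ in $L^\infty H^1\cap L^2H^2$, and hence $z$ in $L^2L^2$.

With $\mathcal A$ the linearization at $u$, we have $z_t+\mathcal Az=\mathcal A(f+\eta)$. No time derivative of $\eta$ appears. The coefficients $A$ and $B$ are bounded, and Ladyzhenskaya's inequality gives

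$$\frac d{dt}\|z\|^2+\nu_0\|z\|_1^2\le C(1+\|z\|^2).$$

Thus $z$ is bounded in $L^\infty L^2\cap L^2H^1\subset L^4_{t,x}$. By (6.1), $u$ is bounded in $L^\infty H^2$.

*The $W^{2,p}$ bound.* We can now write $z_t-P\nabla\cdot(A\,Dz)=P\nabla\cdot g$, with $g$ bounded in $L^4_{t,x}$. Terms of order zero are put in divergence form using $\nabla\Delta^{-1}$. Since $A$ is bounded and coercive, $|I-A/\lambda|\le\vartheta<1$ for a large constant $\lambda$.

For symmetric matrix fields $S$, consider the map $S\mapsto Dw$, where $w_t-\lambda\nabla\cdot Dw=\lambda P\nabla\cdot S$ with zero initial value. It has norm at most 1 on $L^2_{t,x}$, and it is bounded on $L^4_{t,x}$ by maximal regularity for the heat equation. By interpolation, its norm on $L^p_{t,x}$ is less than $1/\vartheta$ for some $p\in(2,4)$.

Apply this to $z$ times a time cutoff, and absorb the term $(I-A/\lambda)Dz$. We obtain bounds for $\nabla z$ in $L^p_{t,x}$ and for $z_t$ in $L^pW^{-1,p}$. Since

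$$\Big|\frac d{dt}\|z\|_{L^p}^2\Big|\le C\|z_t\|_{W^{-1,p}}\|\nabla z\|_{L^p},$$

$z$ is bounded in $L^\infty L^p$. At each fixed time,

$$-P\nabla\cdot(A\,D\partial_ju)=\partial_j\big(z-P(u\cdot\nabla u+R(u))\big).$$

The stationary version of the same absorption argument bounds $u$ in $L^\infty W^{2,p}$, for a possibly smaller $p>2$.

*Higher norms.* Let $|\alpha|=n\ge2$. The expression $\partial^\alpha\Sigma(Du)-\Sigma'(Du)D\partial^\alpha u$ is a sum of bounded functions times products of $l\ge2$ factors $\nabla^{n_i}Du$, where $n_i\ge1$ and $\sum n_i=n$.

Put $\beta=1-2/p$. The Gagliardo–Nirenberg inequality and the $W^{2,p}$ bound give

$$\|\nabla^{n_i}Du\|_{L^{2n/n_i}}\le C\|u\|_{n+1}^{\vartheta_i},\qquad\vartheta_i=\frac{n_i(1-1/n)-\beta}{n-1-\beta}.$$

Here we decrease $p>2$, depending on $n$, so that $\vartheta_i\ge(n_i-1)/(n-1)$. We have $\sum\vartheta_i=(n-1-l\beta)/(n-1-\beta)<1$. Also $\|u\cdot\nabla u+R(u)\|_{n-1}\le C(1+\|u\|_n)$. Interpolation and Young's inequality therefore give

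$$\frac d{dt}\|u\|_n^2+\nu_0\|u\|_{n+1}^2\le C_n.$$

Since $\|u\|_{n+1}\ge c\|u\|_n^{1+1/n}$, this bounds $\|u\|_n$ after any positive delay. ∎

### 6.2. An example without stirring

**Theorem 6.2.** *Let $\eta=0$. There are a class $\mathcal C$ and a force $f\in V$ such that, for every $H>0$, two models in $\mathcal C$ have different steady flows with the same data $I_Hu$. No method based on these data converges to both flows.*

*Proof.* Take $\Sigma(Y)=2\nu_0Y$, $R=0$, $u=\frac\Lambda2\cos(x_2)\,e_1$ and $f=\nu_0u$. For $n\ge2$, let

$$u_n=\tfrac\Lambda2\big(\cos x_2+\epsilon_n\cos nx_2\big)e_1.$$

The function $\cos nx_2$ is a polynomial in $\cos x_2$. For small $\epsilon_n>0$, the inverse function theorem therefore expresses it as a smooth function of $u_n\cdot e_1$. After a cutoff, we obtain a smooth law $R^{(n)}$, supported in $|a|\le\Lambda$, with

$$R^{(n)}(u_n)=-\tfrac\Lambda2\,\nu_0\,\epsilon_nn^2\cos(nx_2)\,e_1.$$

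Then $u_n$ is a steady flow for the model $(R^{(n)},\Sigma)$ and the force $f$.

For fixed $n$, $R^{(n)}\to0$ in $C^\infty$ as $\epsilon_n\to0$. Choose $\epsilon_n$ so that $\|R^{(n)}\|_{H^n}\le1$. All these models then lie in one class $\mathcal C$. For $n>1/H$ we have $I_Hu_n=I_Hu$, while $u_n\ne u$. ∎

## 7. Conclusion

For periodic flows satisfying A1 to A4, the nudging residual measures the entire model error, with constants that are uniform over an infinite-dimensional class of laws. Fitting the residual contracts that error by a factor $O(\mu^{-1/2})$, up to a remainder that decays faster than every power of time. With exact data, repeated fitting recovers the stress law, the force law and the velocity from one trajectory at fixed resolution. The regularity assumption always holds in 2d, and the conclusion can fail without stirring. Realistic bounds on the resolution, no-slip walls and finite element observations remain open.
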